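\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Pencils whose numerical range is the whole plane]{Matrix pencils whose numerical range is the whole complex plane: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Koval and Pagacz proved that a pencil $A\lambda+B$ of square complex matrices has numerical range $\CC$ exactly when the convex hull of the joint numerical range of $A$ and $B$ contains $0$. We derive this in a few lines, for all sizes at once, from one separating hyperplane and the Toeplitz--Hausdorff theorem, whose classical short proof is included.

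We also shorten the proof of their second theorem: if such a pencil has numerical range $\CC$ and $A+A^*,B+B^*\geq 0$, then $A$ and $B$ share an isotropic vector. The original assumption that the size exceeds $2$ is not needed.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $N\geq 1$ and $A,B\in\CC^{N\times N}$. The \emph{numerical range of the linear pencil} $P(\lambda)=A\lambda+B$ is the set
$$W(P(\lambda)):=\{\mu\in\CC : x^*(A\mu+B)x=0 \text{ for some unit vector } x\in\CC^N\};$$
see \cite{LR} for its basic theory. The \emph{joint numerical range} of the coefficients is the compact set
$$W(A,B):=\{(x^*Ax,x^*Bx): x^*x=1\}\subset\CC^2.$$
To keep a pencil apart from its value at a point, we write $F(M):=\{x^*Mx:x^*x=1\}$ for the \emph{numerical range of a single matrix} $M$. Thus $\mu\in W(P(\lambda))$ means that $0\in F(A\mu+B)$.

A \emph{common isotropic vector} of $A$ and $B$ is a vector $v\neq0$ with $v^*Av=v^*Bv=0$. One exists precisely when $0\in W(A,B)$, and then $W(P(\lambda))=\CC$. Koval and Pagacz \cite[Theorem 2.1]{KP}, extending a remark of Psarrakos \cite{Psa} on pencils with one Hermitian coefficient, found the exact condition:
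\begin{equation}\label{equiv}
W(A\lambda+B)=\CC \iff 0\in\conv W(A,B).
\end{equation}

Theirs is the only earlier proof of the full equivalence that we know of. For ($\Leftarrow$) it projects $W(A,B)\subset\RR^4$ onto three-dimensional subspaces and distinguishes two cases. The case $N>2$ rests on the convexity of the joint numerical range of three Hermitian matrices \cite{AYT}, and the case $N=2$ on the description of that range as an ellipsoid. For ($\Rightarrow$) it separates $W(A,B)$ from $0$ by a hyperplane and projects $W(A,B)$ radially onto it. It then solves a sequence of real linear systems to find a complex line that avoids the projection.

The aim of this note is to prove \eqref{equiv} without the three-matrix theorem, the ellipsoid, the case distinction or the limiting construction. We look at $W(A,B)$ only through \emph{complex} linear functionals on $\CC^2$. Each of them maps $W(A,B)$ onto the numerical range of one matrix, which is convex, and this gives ($\Leftarrow$). A separating real functional is the real part of a complex one, and the ratio of the two coefficients of the latter lies outside $W(P(\lambda))$. This gives ($\Rightarrow$).

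The ingredients are not new. Psarrakos and Tsatsomeros \cite{PT} described the numerical range of a matrix polynomial as the set of roots of the scalar polynomials whose coefficient vectors lie in the convex hull of the joint numerical range. That description already contains ($\Leftarrow$), and the idea of this half should be credited to them; we prove it directly. Starting ($\Rightarrow$) from a separating hyperplane is taken from \cite{KP}. What we add to that half is the observation that the missing point can be read off the hyperplane.

The rest of the note has two parts. In Section \ref{Main} we prove \eqref{equiv} and then treat coefficients with positive semidefinite Hermitian parts. In Section \ref{Herm} we apply the same argument to Hermitian pencils. None of the proofs uses a result from the papers cited above.

\section{Pencils satisfying $W(P(\lambda))=\CC$}\label{Main}

We take for granted two textbook facts. The convex hull of a compact subset of $\CC^2$ is compact. Moreover, if a nonempty compact convex set $K\subset\CC^2$ does not contain $0$, then there are $\alpha,\beta\in\CC$ such that
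\begin{equation}\label{sep}
\re(\alpha a+\beta b)>0\quad\text{for all }(a,b)\in K.
\end{equation}
This is the separation theorem in $\RR^4$; one may take for $(\bar\alpha,\bar\beta)$ the point of $K$ nearest to $0$.

The only other tool is the Toeplitz--Hausdorff theorem. For completeness we recall one of its classical proofs (cf.\ \cite{Gus}).

\begin{lemma}[Toeplitz--Hausdorff]\label{TH}
For every square complex matrix $M$ the set $F(M)$ is convex.
\end{lemma}

\begin{proof}
Let $x,y$ be unit vectors with $x^*Mx\neq y^*My$; they are linearly independent. Replacing $M$ by $cM+dI$ with suitable $c\neq0$ and $d$, we may assume that $x^*Mx=0$ and $y^*My=1$. We must show that $[0,1]\subset F(M)$.

Write $M=H+iG$ with $H,G$ Hermitian, so that $x^*Gx=y^*Gy=0$. Multiply $y$ by a scalar of modulus one to arrange $\re x^*Gy=0$. Then $v_t=(1-t)x+ty$ is nonzero and $v_t^*Gv_t=0$ for all $t\in[0,1]$. Hence $v_t^*Mv_t/v_t^*v_t\in F(M)$ is a real continuous function of $t$ running from $0$ to $1$, and it takes every value in $[0,1]$.
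\end{proof}

\begin{theorem}[Koval--Pagacz]\label{main}
For $A,B\in\CC^{N\times N}$, the equality $W(A\lambda+B)=\CC$ holds if and only if $0\in\conv W(A,B)$.
\end{theorem}

\begin{proof}
Put $K=\conv W(A,B)$.

($\Leftarrow$) Let $0\in K$ and $\mu\in\CC$. The linear map $(a,b)\mapsto a\mu+b$ sends $W(A,B)$ into the convex set $F(A\mu+B)$, so it sends $K$ into this set too. Hence $0\in F(A\mu+B)$, that is, $\mu\in W(A\lambda+B)$.

($\Rightarrow$) Let $0\notin K$ and take $\alpha,\beta$ as in \eqref{sep}. Since $K$ is compact, \eqref{sep} survives a small change of $\beta$, so we may assume that $\beta\neq0$. For $\mu=\alpha/\beta$ and every unit vector $x$, the number
$$\beta\, x^*(A\mu+B)x=\alpha\, x^*Ax+\beta\, x^*Bx$$
has positive real part, and so is not zero. Hence $\mu\notin W(A\lambda+B)$.
\end{proof}

\begin{remark}
For $A=0$ and $B=M-zI$, Theorem \ref{main} says that $z\in F(M)$ if and only if $z\in\conv F(M)$. So every proof of the theorem must use or reprove Lemma \ref{TH}.
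\end{remark}

\begin{remark}
The degree of $P(\lambda)$ matters only in ($\Rightarrow$), where we used that a pair $(\alpha,\beta)$ with $\beta\neq0$ is a multiple of some $(\mu,1)$. A typical triple is not a multiple of any $(\mu^2,\mu,1)$, and the implication does fail for quadratic polynomials. This is shown by \cite[Example 4.1]{KP}, whose coefficients are diagonal and therefore have a convex joint numerical range.
\end{remark}

In general the convex hull cannot be omitted from Theorem \ref{main}; see \cite[Example 2.1]{KP}. Mehl, Mehrmann and Wojtylak \cite{MMW} asked whether $W(P(\lambda))=\CC$ forces a common isotropic vector when both coefficients have positive semidefinite Hermitian parts. For $N>2$ this was confirmed in \cite[Theorem 2.2]{KP}, again by means of \cite{AYT} and a computation in real coordinates. We pass instead to the common kernel of the Hermitian parts, a subspace that is also central in \cite{MMW}. Only two Hermitian forms remain there, so Lemma \ref{TH} suffices for every $N$.

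\begin{theorem}\label{posH}
Let $N\geq1$ and let $A,B\in\CC^{N\times N}$ satisfy $A+A^*\geq0$ and $B+B^*\geq0$. If $W(A\lambda+B)=\CC$, then $A$ and $B$ have a common isotropic vector.
\end{theorem}

\begin{proof}
Write $A=R_1+iH_1$ and $B=R_2+iH_2$, where $R_1,R_2\geq0$ and $H_1,H_2$ are Hermitian. By Theorem \ref{main} there are unit vectors $x_1,\dots,x_m$ and positive numbers $t_1,\dots,t_m$ with sum $1$ such that
$$\sum_j t_j\,x_j^*Ax_j=\sum_j t_j\,x_j^*Bx_j=0.$$
Since $R_1,R_2\geq 0$, the real parts give $x_j^*R_1x_j=x_j^*R_2x_j=0$, so every $x_j$ lies in $V=\ker R_1\cap\ker R_2$. The imaginary parts give $\sum_j t_j\,x_j^*(H_1+iH_2)x_j=0$. By Lemma \ref{TH}, applied to the compression of $H_1+iH_2$ to $V$, some unit vector $v\in V$ satisfies $v^*(H_1+iH_2)v=0$. Thus $v^*H_1v=v^*H_2v=0$ and $R_1v=R_2v=0$, whence $v^*Av=v^*Bv=0$.
\end{proof}

\section{Pencils with Hermitian coefficients}\label{Herm}

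When both coefficients are Hermitian, the point $\mu$ found in the proof of Theorem \ref{main} can be chosen real. This recovers \cite[Corollary 2.2]{KP}.

\begin{corollary}
If $A,B\in\CC^{N\times N}$ are Hermitian and have no common isotropic vector, then some real number lies outside $W(A\lambda+B)$. In particular, no Hermitian pencil has numerical range equal to $\RR$.
\end{corollary}

\begin{proof}
Under the identification of $\RR^2$ with $\CC$, the set $K=W(A,B)\subset\RR^2$ is $F(A+iB)$. So $K$ is compact and convex, and by assumption $0\notin K$. Inequality \eqref{sep} remains true when $\alpha$ and $\beta$ are replaced by their real parts, and after a small real change we have $\beta\neq0$. As before, the number $\alpha/\beta$, which is now real, does not belong to $W(A\lambda+B)$. The last assertion follows, because a common isotropic vector gives $W(A\lambda+B)=\CC$.
\end{proof}

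\end{document}
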